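\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{\bfseries Privacy of Correlated One-Bit Quantization\\
by Rounding to the Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paired clients in federated learning can cancel part of their quantization
noise by using complementary random thresholds, but each client's bit then
carries information about the other's noise. Salehi et al.\ (2026) determined
the resulting privacy loss for their mechanism CPQ-$\lambda$ and deduced
vector-level local differential privacy for a complete model upload. We give a
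simpler proof, with the same hypotheses and constants. Resampling the
thresholds shows that both inputs can be rounded to the ends of the clipping
interval without changing the joint law of the two bits. The exact worst-case
R\'enyi divergence then follows from one application of Jensen's inequality,
and the tight pair-view privacy bound from a two-row table. No optimization
over inputs is needed for either. We also prove the side-information and mean
squared error statements, so all three theorems of that paper are covered.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Federated learning requires clients to send model updates that are both small
and private. A one-bit stochastic quantizer meets the two requirements by
comparing each rescaled parameter with a uniform random threshold
\citep{sun2020}. The correlated private quantizer (CPQ) gives two paired
clients the thresholds $V$ and $1-V$, so that their errors tend to cancel. In
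the variant CPQ-$\lambda$, each client sometimes uses a private threshold
instead, which limits what the two bits reveal together.

\citet{salehi2026} prove three theorems about these mechanisms. The first shows
that CPQ has the least mean squared error (MSE) among all couplings of the two
bits. The second gives the MSE and two tight privacy bounds for CPQ-$\lambda$.
The third, which is our main target, identifies the worst-case R\'enyi
divergence and bounds the privacy loss of an entire upload.

The difficulty in the privacy analysis is a maximization over three real
variables: two alternative inputs of the protected client and the input of its
partner. The output law is not affine in each input separately, so convexity
does not directly place the maximum at a corner. We show that the law is
nevertheless an average of corner laws, in a way that is consistent across
inputs. This note contributes the following.

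\begin{itemize}
\item \textbf{One Identity for Two Privacy Bounds.}
Proposition~\ref{prop:round} rounds both inputs to the endpoints, and its proof
involves no calculation. It replaces the likelihood-ratio optimization in the
original proof of Theorem~\ref{thm:lambda}, and also the separate monotonicity
analysis in the original proof of Theorem~\ref{thm:vector}.

\item \textbf{Direct Arguments for the Other Extremal Claims.}
MSE optimality is the inequality $\E|Y|\geq|\E Y|$. The side-information bound
comes from a single lower bound on the probability of each bit value.

\item \textbf{A Closed Form.}
The original R\'enyi formula is a maximum of four terms.
Corollary~\ref{cor:closed}, which the theorems do not use, identifies the
largest.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:dp} states
the theorems with their original numbering and proves the rounding identity,
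and Section~\ref{sec:conclusion} concludes. The appendices contain the complete
proofs of the theorems.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Correlated quantization.}
\citet{suresh2022} use negatively correlated thresholds for distributed mean
estimation. CorBin-FL \citep{salehi2024} correlates pairs of the private
quantizers of \citet{sun2020}, and is MSE-optimal in the limit of many shared
bits. \citet{zheng2025} correlate the randomized responses of pairs of users
with binary data. The optimality of complementary thresholds is an instance of
the Fr\'echet--Hoeffding bound \citep{nelsen2006}. The variance formula
$|y|-y^2$ for a difference of two indicators with a common threshold, which we
meet in Appendix~\ref{app:cpq}, appears in \citet[Section~4.1]{mayekar2020}.

\medskip\noindent\textbf{Reduction to extreme inputs and privacy accounting.}
For a single client, it is standard to round the input at random and then apply
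a discrete private mechanism \citep{duchi2018,chaudhuri2022}.
\citet[Appendix~A]{salehi2026} record that the independent quantizer has this
form. In a similar spirit, \citet{kairouz2015} analyze composition by reducing
to one extremal pair of distributions. The convexity of R\'enyi power sums is
classical; see \citet{vanerven2014} for background. The composition and
conversion steps for R\'enyi differential privacy are those of
\citet{abadi2016} and \citet{mironov2017}, and we include their short proofs.

\medskip\noindent\textbf{Positioning.}
The mechanisms and Theorems~\ref{thm:cpq}--\ref{thm:vector} are taken from
\citet{salehi2026}, whose proofs are the only ones we know for CPQ-$\lambda$.
For pair-view privacy, they maximize two rational functions, first over the
protected inputs and then over the partner's input. For R\'enyi privacy, they
start afresh. They condition on the partner's bit, use monotonicity of the
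conditional probabilities and of the Bernoulli power sum, and finish with
convexity in the partner's input. Our new step is to carry the single-client
rounding idea over to a dependent pair, which handles all three variables and
both privacy notions at once. We retain their use of joint convexity and
bit-flip symmetry. The routine parts (a), (c) and (d) of
Theorem~\ref{thm:lambda} are proved essentially as in their paper.

\section{Differential Privacy for Paired Quantizers}
\label{sec:dp}

\noindent\textbf{Common setup.}
Each client holds $m$ parameters, and parameter $j$ lies in a public interval
$[c_j-r_j,c_j+r_j]$ with $r_j>0$. Until Section~\ref{subsec:vector} we fix one
coordinate and drop its index. Fix $0<\epsilon_p<\infty$ and put
\[
\alpha=\frac{e^{\epsilon_p}+1}{e^{\epsilon_p}-1},\qquad
q(w)=\frac12+\frac{w-c}{2r\alpha},\qquad
q_-=\frac{1}{1+e^{\epsilon_p}},\qquad q_+=1-q_-.
\]
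The map $q$ takes $[c-r,c+r]$ onto $J=[q_-,q_+]$. This interval is symmetric
about $1/2$, and $q_+/q_-=e^{\epsilon_p}$.

\begin{definition}[Privacy of an observation]
\label{def:dp}
An observation is $(\epsilon,\delta)$-private for a client if
$F(\mathcal S)\leq e^{\epsilon}G(\mathcal S)+\delta$ for every event
$\mathcal S$, whenever $F$ and $G$ are its laws under two inputs of that
client, all other inputs being fixed. When $\delta=0$ we call it
$\epsilon$-private.
\end{definition}

\subsection{Independent Quantization (LDP-FL)}
\label{subsec:ldpfl}

Client $k$ has an input $w_k$ and a threshold $T_k$ that is uniform on $[0,1]$.
The transmitted bit and the server's reconstruction are
\[
b_k=\ind{T_k<q(w_k)},\qquad Q_k=c+r\alpha(2b_k-1).
\]
Then $\E Q_k=w_k$. Both values of $b_k$ have probability in $J$, so $b_k$ is
$\epsilon_p$-private. This property is called parameter-level local
differential privacy (PLDP). LDP-FL \citep{sun2020} uses independent
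thresholds. The mechanisms below change only the joint law of the thresholds,
so they inherit unbiasedness and PLDP.

For a pair of clients, write $x_k=(w_k-c)/(r\alpha)$. The \emph{pair MSE} is
the mean squared error of $(Q_1+Q_2)/2$ as an estimate of $(w_1+w_2)/2$. Since
$Q_k$ has variance $r^2\alpha^2(1-x_k^2)$, the pair MSE of LDP-FL is
\[
m_{\mathrm{IND}}=\frac{r^2\alpha^2}{4}\,(2-x_1^2-x_2^2).
\]

\subsection{Complementary Thresholds (CPQ)}

CPQ sets $(T_1,T_2)=(V,1-V)$, with $V$ uniform on $[0,1]$.

\begin{theorem}[Marginals and MSE optimality of CPQ]
\label{thm:cpq}
For all $w_1,w_2\in[c-r,c+r]$:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Marginals.} Each $Q_k$ has the LDP-FL law and satisfies
$\epsilon_p$-PLDP. The average reconstruction over any fixed set of clients is
unbiased.
\item \textbf{Optimality.} The pair MSE of CPQ is
\[
m^*=\frac{r^2\alpha^2}{2}\left[|x_1+x_2|-\frac{(x_1+x_2)^2}{2}\right].
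\]
No coupling of two unbiased quantizers with levels $c\pm r\alpha$ does better,
and $m^*<m_{\mathrm{IND}}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For $Y=b_1+b_2-1$ we have $\E Y^2=\E|Y|\geq|\E Y|$, with equality under CPQ.
See Appendix~\ref{app:cpq}.
\end{proof}

\subsection{Mixed Thresholds (CPQ-\texorpdfstring{$\lambda$}{lambda})}

In CPQ-$\lambda$, client $k$ tosses a coin
$C_k\sim\mathrm{Bernoulli}(\lambda_k)$. It uses its CPQ threshold if $C_k=1$
and a private uniform threshold $R_k$ otherwise. The variables
$V,C_1,C_2,R_1,R_2$ are independent. Put $\mu=\lambda_1\lambda_2$. Then
\begin{equation}
\label{eq:mix}
T=(T_1,T_2)\ \text{ is }\
\begin{cases}
(V,1-V)&\text{with probability }\mu,\\
\text{uniform on }[0,1]^2&\text{with probability }1-\mu.
\end{cases}
\end{equation}
This law is symmetric in the two clients. For $u,z\in J$, let $P_{u,z}$ be the
law of $(\ind{T_1<u},\ind{T_2<z})$. It is determined by its marginals and by
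\begin{equation}
\label{eq:p11}
P_{u,z}(1,1)=(1-\mu)uz+\mu\max\{u+z-1,0\}.
\end{equation}

A client's input affects its bit only when its threshold falls in $J$. The next
proof decides in advance what the bit will be in that case.

\begin{proposition}[Rounding to the endpoints]
\label{prop:round}
There is a random pair of maps $\rho_1,\rho_2\colon J\to\{q_-,q_+\}$ such that
\begin{equation}
\label{eq:round}
P_{u,z}=\E\,P_{\rho_1(u),\,\rho_2(z)}\qquad\text{for all }u,z\in J.
\end{equation}
\end{proposition}

\begin{proof}
Let $S=(S_1,S_2)$ be independent of $T$ and distributed as $T$ conditioned on
$T\in J^2$. Since $V\in J$ exactly when $1-V\in J$, each $S_k$ is uniform on
$J$. Put $T_k'=S_k$ if $T_k\in J$, and $T_k'=T_k$ otherwise.

Then $T'$ has the same law as $T$. To see this, condition on which of $T_1,T_2$
lie in $J$. If neither does, nothing changes. If both do, $T'=S$ has the right
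law by definition. If just one does, we are in the second line of
\eqref{eq:mix}. That coordinate is then uniform on $J$ and independent of the
other, and so is its replacement.

Let $\rho_k(u)=q_+$ if $S_k<u$, and $\rho_k(u)=q_-$ otherwise. Almost surely,
\[
\ind{T_k'<u}=\ind{T_k<\rho_k(u)}\qquad\text{for all }u\in J.
\]
Indeed, both sides equal $1$ if $T_k<q_-$, equal $0$ if $T_k>q_+$, and equal
$\ind{S_k<u}$ in between. Apply this with $u$ for client~1 and $z$ for
client~2. The left sides have joint law $P_{u,z}$. Given $S$, the right sides
have joint law $P_{\rho_1(u),\rho_2(z)}$.
\end{proof}

The partner's rounded input $\rho_2(z)$ does not involve $u$. A comparison
between $P_{u,z}$ and $P_{v,z}$ is therefore an average of endpoint comparisons
\emph{in which the partner's input is still the same on both sides}.

\begin{definition}[Stronger observations]
The mechanism has $\epsilon$-\emph{pair-view PLDP} if $(b_1,b_2)$ is
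$\epsilon$-private for each client. Client~1 has $\epsilon$-\emph{PLDP under
side information} if $b_1$ is $\epsilon$-private conditionally on almost every
value of $Z_1=(V,C_2,R_2,w_2)$. For client~2, exchange the indices.
\end{definition}

\begin{theorem}[Privacy and MSE of CPQ-$\lambda$]
\label{thm:lambda}
Let $\lambda_1,\lambda_2\in[0,1)$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Marginals.} Theorem~\ref{thm:cpq}(i) holds for CPQ-$\lambda$.
\item \textbf{Stronger observations.} The mechanism has $\epsilon_S$-pair-view
PLDP, and client $k$ has $\epsilon_C$-PLDP under side information, where
\[
e^{\epsilon_S}=e^{\epsilon_p}
+\frac{\mu}{1-\mu}\bigl(e^{\epsilon_p}-e^{-\epsilon_p}\bigr),
\qquad
e^{\epsilon_C}=\frac{e^{\epsilon_p}+\lambda_k}{1-\lambda_k}.
\]
Neither constant can be lowered.
\item \textbf{One pair.} The pair MSE is
$m_\mu=(1-\mu)m_{\mathrm{IND}}+\mu m^*$. If $\mu>0$, then
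$m_\mu<m_{\mathrm{IND}}$ for all inputs.
\item \textbf{Many pairs.} Let $n$ clients form $n/2$ independently randomized
pairs, whose values of $\mu$ have mean $\bar\mu$. The average reconstruction
has MSE at most
\[
\frac{r^2}{n}\bigl[(1-\bar\mu)\alpha^2+\bar\mu\kappa\bigr],
\qquad
\kappa=\begin{cases}\alpha^2/2,&\alpha\leq2,\\
2(\alpha-1),&\alpha>2.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The pair-view inequality is linear in the two laws, so \eqref{eq:round} reduces
it to the endpoints. Under side information, each bit value keeps probability
at least $(1-\lambda_k)q_-$. The MSE claims follow from \eqref{eq:mix}. See
Appendix~\ref{app:lambda}.
\end{proof}

\subsection{Vector-Level Privacy with Revealed Pairings}
\label{subsec:vector}

The protected input is now a client's whole vector of $m$ parameters. For
$\nu>1$ and positive distributions $F,G$ on a finite set, the R\'enyi power sum
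and the R\'enyi divergence are
\[
H_\nu(F,G)=\sum_xF(x)^\nu G(x)^{1-\nu},\qquad
D_\nu(F\|G)=\frac{\ln H_\nu(F,G)}{\nu-1}.
\]

\begin{theorem}[Vector-level privacy]
\label{thm:vector}
Let all clients use CPQ-$\lambda$ with the same $\lambda\in[0,1)$, so that
$\mu=\lambda^2$. For every $\nu>1$, the worst-case divergence in one coordinate
is
\begin{equation}
\label{eq:dnu}
d_\nu:=\sup_{u,v,z\in J}D_\nu(P_{u,z}\|P_{v,z})
=\max_{\substack{u,v,z\in\{q_-,q_+\}\\u\neq v}}D_\nu(P_{u,z}\|P_{v,z}).
\end{equation}
Suppose that the quantization randomness is independent across coordinates and
pairs, and that the pairings, which may vary with the coordinate, are
independent of the inputs. Then the observation consisting of all uploads of
one round and all pairings is $(\epsilon_v,\delta_v)$-private for each client's
vector, for every $0<\delta_v<1$ and
\[
\epsilon_v=\inf_{\nu>1}\left[m\,d_\nu+\frac{\ln(1/\delta_v)}{\nu-1}\right].
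\]
The same holds when the pairings are hidden.
\end{theorem}

\begin{proof}[Proof sketch]
Jensen's inequality applied to \eqref{eq:round} gives \eqref{eq:dnu}. The rest
is standard accounting. See Appendix~\ref{app:vector}.
\end{proof}

The maximum in \eqref{eq:dnu} can also be evaluated, as
Appendix~\ref{app:closed} shows.

\begin{corollary}[Closed form]
\label{cor:closed}
For every $\nu>1$, the maximum in \eqref{eq:dnu} is attained at
$(u,v,z)=(q_+,q_-,q_+)$. With
$\theta=(e^{\epsilon_p}+\mu)/(1+\mu e^{\epsilon_p})$,
\[
e^{(\nu-1)d_\nu}
=(1-\mu)q_-q_+e^{\nu\epsilon_S}+q_-(q_-+\mu q_+)\theta^\nu
+q_+e^{-\nu\epsilon_p}.
\]
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

CPQ-$\lambda$ on arbitrary inputs is CPQ-$\lambda$ on endpoint inputs, preceded
by a correlated random rounding. This explains why the pair-view and R\'enyi
analyses of \citet{salehi2026} both end at the corners. The same reduction
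applies to every jointly convex divergence. Like the original theorems, our
statements concern ideal uniform randomness and a single upload. We have not
revisited the finite-precision analysis or the experiments of that paper.

\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{thm:cpq}}
\label{app:cpq}

\noindent\textbf{(i)} Both $V$ and $1-V$ are uniform, so
Section~\ref{subsec:ldpfl} applies.

\medskip\noindent\textbf{(ii)} Take any coupling of unbiased quantizers
$Q_k=c+r\alpha(2b_k-1)$. Their average is $c+r\alpha Y$, where
$Y=b_1+b_2-1\in\{-1,0,1\}$ has mean $y=(x_1+x_2)/2$. Since $Y^2=|Y|$, the pair
MSE is
\[
r^2\alpha^2\bigl(\E|Y|-y^2\bigr)\;\geq\;r^2\alpha^2\bigl(|y|-y^2\bigr)=m^*.
\]
The inequality is strict exactly when $Y$ takes both signs with positive
probability. This happens for independent bits, as $0<q(w_k)<1$. It cannot
happen for CPQ, where $T_1+T_2=1$: the value $Y=1$ requires $q(w_1)+q(w_2)>1$,
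and $Y=-1$ requires $q(w_1)+q(w_2)\leq1$. \qed

\section{Proof of Theorem~\ref{thm:lambda}}
\label{app:lambda}

\noindent\textbf{(a)} Each $T_k$ is uniform, so Section~\ref{subsec:ldpfl}
applies.

\medskip\noindent\textbf{(b) Pair view.}
By symmetry, consider client~1. We need $P_{u,z}\leq e^{\epsilon_S}P_{v,z}$
pointwise for all $u,v,z\in J$. By \eqref{eq:round}, it suffices to check this
for $u,v,z\in\{q_-,q_+\}$. Since $(1-T_1,1-T_2)$ has the same law as $T$,
flipping both bits turns $P_{u,z}$ into $P_{1-u,1-z}$. We may therefore take
$z=q_+$. Only $P^+=P_{q_+,q_+}$ and $P^-=P_{q_-,q_+}$ remain, and
\eqref{eq:p11} gives
\begin{equation}
\label{eq:table}
\renewcommand{\arraystretch}{1.35}
\setlength{\arraycolsep}{4pt}
\begin{array}{c|cccc}
 &(1,1)&(1,0)&(0,1)&(0,0)\\ \hline
P^+&q_+^2-\mu q_-^2&q_-(q_++\mu q_-)&q_-(q_++\mu q_-)&(1-\mu)q_-^2\\
P^-&(1-\mu)q_-q_+&q_-(q_-+\mu q_+)&q_+(q_++\mu q_-)&(1-\mu)q_-q_+
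\end{array}
\end{equation}
The four ratios $P^+/P^-$ are, in order,
\[
\frac{e^{\epsilon_p}-\mu e^{-\epsilon_p}}{1-\mu}=e^{\epsilon_S},\qquad
\theta=\frac{e^{\epsilon_p}+\mu}{1+\mu e^{\epsilon_p}}\in[1,e^{\epsilon_p}],
\qquad e^{-\epsilon_p},\qquad e^{-\epsilon_p}.
\]
All lie in $[e^{-\epsilon_S},e^{\epsilon_S}]$ because
$\epsilon_S\geq\epsilon_p$. The first shows that the bound is tight.

\medskip\noindent\textbf{(b) Side information.}
Given $Z_k$, client $k$ still uses an independent uniform threshold with
probability $1-\lambda_k$. Each value of $b_k$ thus has conditional probability
at least $\eta=(1-\lambda_k)q_-$, and hence at most $1-\eta$. Every likelihood
ratio is at most $(1-\eta)/\eta=e^{\epsilon_C}$. On the event $q_-<V<q_+$,
which has positive probability, the inputs $c+r$ and $c-r$ give $b_k=1$ with
conditional probabilities $1-\eta$ and $\eta$. The bound is therefore tight.

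\medskip\noindent\textbf{(c)} Average the squared error over the two lines of
\eqref{eq:mix} and use Theorem~\ref{thm:cpq}(ii).

\medskip\noindent\textbf{(d)} We have $m_{\mathrm{IND}}\leq r^2\alpha^2/2$.
Also $m^*=r^2\alpha^2(|y|-y^2)$ with $|y|\leq1/\alpha$. This is largest at
$|y|=\min\{1/2,1/\alpha\}$, so $m^*\leq r^2\kappa/2$. The overall average is
the mean of $n/2$ independent unbiased pair averages, so its MSE is $4/n^2$
times the sum of the pair MSEs. Part~(c) now gives the bound. The argument
allows $\mu=1$, which yields the population bound $r^2\kappa/n$ for CPQ. \qed

\section{Proof of Theorem~\ref{thm:vector}}
\label{app:vector}

\noindent\textbf{One coordinate.}
Every $P_{u,z}$ is positive because $\mu<1$. The function
$(s,t)\mapsto t\,(s/t)^\nu$ is the perspective of a convex function, so $H_\nu$
is jointly convex. By \eqref{eq:round} and Jensen's inequality,
\[
H_\nu(P_{u,z},P_{v,z})
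\leq\E\,H_\nu\bigl(P_{\rho_1(u),\rho_2(z)},\,P_{\rho_1(v),\rho_2(z)}\bigr).
\]
The right side is an average of values at triples in $\{q_-,q_+\}^3$, so the
supremum is attained at such a triple. Triples with $u=v$ give divergence $0$
and can be omitted, since $D_\nu\geq0$. This proves \eqref{eq:dnu}.

\medskip\noindent\textbf{The whole upload.}
Condition on the pairings. If the protected client is unpaired in some
coordinate, give it a fictitious partner with a fixed input; this only enlarges
the observation. Let $F$ and $G$ be the laws of all bits under two vectors of
the protected client. They are products over coordinates and pairs, and they
differ only in the $m$ factors containing that client. As $H_\nu$ is
multiplicative over products, $H_\nu(F,G)\leq e^{(\nu-1)md_\nu}$.

For every $\epsilon$ and every outcome $x$,
\[
F(x)\leq e^{\epsilon}G(x)+e^{-(\nu-1)\epsilon}F(x)^\nu G(x)^{1-\nu},
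\]
because the second term alone exceeds $F(x)$ when $F(x)>e^\epsilon G(x)$.
Take $\epsilon=md_\nu+\ln(1/\delta_v)/(\nu-1)$ and sum over an event
$\mathcal S$. This gives $F(\mathcal S)\leq e^\epsilon G(\mathcal S)+\delta_v$.
Now take the infimum over $\nu$ and average over the pairings, whose law is the
same under both inputs. Hiding the pairings only restricts the events to be
considered. \qed

\section{Proof of Corollary~\ref{cor:closed}}
\label{app:closed}

By the bit-flip symmetry in Appendix~\ref{app:lambda}, it suffices to show that
$H_\nu(P^+,P^-)\geq H_\nu(P^-,P^+)$. Let $L=P^+/P^-$ and
$g(t)=t^\nu-t^{1-\nu}$. The function $g$ is convex on $[1,\infty)$, since
$g''(t)=\nu(\nu-1)(t^{\nu-2}-t^{-\nu-1})$.

Under $P^-$, the event $b_1=0$ has probability $q_+$, and on it $L=q_-/q_+$.
The event $b_1=1$ has probability $q_-$, and on it $L\geq1$ has conditional
mean $q_+/q_-$. Jensen's inequality on the latter event gives
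\[
H_\nu(P^+,P^-)-H_\nu(P^-,P^+)=\E_{P^-}\,g(L)
\geq q_+\,g\Bigl(\frac{q_-}{q_+}\Bigr)+q_-\,g\Bigl(\frac{q_+}{q_-}\Bigr)=0.
\]
The stated formula is $H_\nu(P^+,P^-)=\E_{P^-}L^\nu$, read from
\eqref{eq:table}. \qed

\end{document}
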